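# LIMITS OF (s,S) OPTIMALITY IN STOCHASTIC INVENTORY SYSTEMS WITH NON-QUASICONVEX COSTS

Claude

*Autonomous unpublished manuscript*

This article studies the stationary, single-item, average-cost inventory model with a setup cost and a loss function that need not be quasiconvex. Chen and Feng gave a sufficient test for the best $(s,S)$ policy to be optimal among all policies. It succeeds whenever there is a single candidate for the reorder point. We show that no polynomial-time test can be both necessary and sufficient: when the demand values and their probabilities are listed in binary, the question is EXPTIME-complete. This holds with two candidates, a one-period lead time, linear holding cost, and a fixed charge per unit backordered. In the same model, a stationary policy may need exponentially many no-order intervals, in the number of demand values, to improve at all on the best $(s,S)$ policy. These bounds concern exact optimality. For nonnegative monotone holding and shortage costs, we also show that $k$ intervals suffice to come within a factor $1+1/k$ of the optimum, and that the order $1/k$ cannot be improved.

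## 1. INTRODUCTION

An $(s,S)$ policy orders up to $S$ when the inventory position is at or below $s$, and otherwise does nothing. In the stationary model with a setup cost, some policy of this form minimizes the long-run average cost if the loss function, the expected holding and shortage cost per period, is quasiconvex.

Common shortage costs, such as a fixed charge per unit backordered or per period out of stock, can destroy quasiconvexity. For such models Chen and Feng [4] compute the best $(s,S)$ policy and then test whether it is optimal among all policies. Their test always succeeds if the positions where the loss is at most the cost of that policy form one interval, so that there is one candidate for the reorder point. Otherwise it may give no verdict, as happens in one of their numerical examples.

We ask how far this result can be taken, in two directions. The first is to refine the test until it is necessary as well as sufficient. We prove that, for data written in binary, deciding whether an $(s,S)$ policy is optimal is EXPTIME-complete as soon as there are two candidates (Theorem 6). Polynomial-time tests are therefore impossible, and this conclusion needs no hypothesis such as P ≠ NP. The hard instances have i.i.d. demand, a lead time of one period, linear holding cost, and the per-unit backorder charge of Hadley and Whitin [7]. Their best $(s,S)$ policy is known in advance: it orders up to the minimizer of the loss function in every period.

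The second direction is to let the positions at which no order is placed form $k$ intervals instead of one. For exact optimality, $k$ may have to be exponential in the number of demand values (Theorem 6). For nonnegative monotone holding and shortage costs, the worst-case relative loss with $k$ intervals lies between $1/(352k)$ and $1/k$ (Theorems 8 and 9).

The optimality of $(s,S)$ policies goes back to Scarf [15] and Iglehart [10] for convex losses and to Veinott [16] for quasiconvex ones; see also Zheng [17] and Feinberg and Liang [6]. Aneja and Noori [1] and Rosling [14] admit nonlinear shortage costs under shape conditions on demand. Perera, Janakiraman, and Niu [13] admit very general costs when demands have unit size. As for lower bounds, Halman et al. [8] prove #P-hardness for a finite-horizon model with time-varying demand, and Halman, Orlin, and Simchi-Levi [9] obtain lower bounds when data are given by an oracle. Our model has explicit, stationary data.

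The closest techniques come from outside inventory theory. Papadimitriou and Tsitsiklis [12] simulate circuits by Markov decision processes, and Balaji et al. [3] prove EXPTIME-completeness for general processes with a horizon written in binary. We use the standard computation table of a Turing machine [11]. We also store a finite state in the digits of one integer, as Arul and Reichert [2] do for games on the line.

Section 2 describes the model. Section 3 proves the lower bounds for exact optimality. Section 4 treats policies with $k$ intervals, Section 5 gives the matching example, and Section 6 concludes.

## 2. THE INVENTORY MODEL AND LOSS FUNCTIONS

### 2.1. Notation

All positions are integers, intervals are intervals of integers, and $z^+=\max\{z,0\}$.

- $K>0$: the setup cost
- $\phi_d,\ \Phi$: the mass and distribution functions of one period's demand, with $\phi_0<1$
- $D(n)$: the demand over $n$ periods, with mass and distribution functions $\phi^n_d,\ \Phi^n$
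- $G(y)$: the loss when the position after ordering is $y$, with a global minimizer $y_0$
- $m(j)$: the expected number of periods for which cumulative demand equals $j$
- $C_{\min}$: the least long-run average cost of an $(s,S)$ policy
- $C^*$: the infimum of the long-run average cost over all policies
- $P(\gamma)=\{y:G(y+1)\le\gamma<G(y)\}$: the candidate reorder points at cost level $\gamma$

### 2.2. The Periodic Review System

In each period the position is raised from $x$ to some $y\ge x$, the cost $K1_{\{y>x\}}+G(y)$ is charged, and the demand is subtracted. Demands are i.i.d. nonnegative integers, and shortages are backlogged. The *cost* of a policy is the upper limit of its expected average cost per period. The initial position is fixed, and none of our bounds depends on it. As in [4], we impose the following condition throughout.

ASSUMPTION 1: $\lim_{y\to\pm\infty}G(y)>K+G(y_0)$.

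With lead time $L$ and linear holding cost, the loss function of [4, 14] is

$$
\begin{aligned}
G(y)={}&h\,E[(y-D(L+1))^+]+p\,E[(D(L+1)-y)^+]\\
&+\pi\,E[(D(L+1)-y)^+-(D(L)-y)^+]+b\,\Pr[D(L+1)>y].
\end{aligned}\tag{1}
$$

Here $\pi$ is charged once for each unit backordered and $b$ for each period with a backlog. The first term is nondecreasing in $y$, the other three are nonincreasing, and all four are nonnegative.

The *no-order set* of a stationary policy is the set of positions at which it does not order. Let $C_k$ be the infimum of the cost over stationary policies whose no-order set is a union of at most $k$ intervals, bounded or not. Order quantities are unrestricted. An $(s,S)$ policy has no-order set $(s,\infty)$, so $C^*\le C_k\le C_{\min}$.

### 2.3. The Optimality Problem

Chen and Feng [4, Thm. 5] prove that $C^*=C_{\min}$ if some best $(s,S)$ policy has $s=\min P(C_{\min})$ and

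$$
\sum_{j=0}^{x-s-1}m(j)\,[G(x-j)-C_{\min}]\le0\qquad\text{for } s<x\le\max\{y:G(y)\le C_{\min}\}.\tag{2}
$$

In particular, $C^*=C_{\min}$ whenever $P(C_{\min})$ has one element.

DEFINITION 1: *An instance of the* optimality problem *consists of rationals $K,h>0$ and $p,\pi,b\ge0$, a lead time $L$, and a finite list of demand values with rational probabilities, all written in binary, such that (1) satisfies Assumption 1. The question is whether $C^*=C_{\min}$.*

EXPTIME is the class of problems solvable in time exponential in a polynomial of the input length. Completeness refers to polynomial-time reductions.

## 3. TESTING THE OPTIMALITY OF (s,S) POLICIES

### 3.1. A Recursion and Preliminary Results

Following [4], we compare costs with a dummy cost $\gamma$. The first lemma is the usual verification argument.

LEMMA 1: *Let $\gamma$ be real, let $w$ be a bounded function, and put*
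$$V(y)=\gamma-G(y)+\sum_d\phi_d\,w(y-d).$$

*(a) If every move from $x$ to $y$ made by a policy satisfies $V(y)-K1_{\{y>x\}}\le w(x)$, then the policy costs at least $\gamma$. This applies to every policy with no-order set $A$ if $w=0$ off $A$, $V\le w$ on $A$, and $V\le K$ everywhere.*

*(b) Let $A$ be bounded below and contain $[S,\infty)$. Suppose that $w=0$ off $A$, $w\le V$ on $A\cap(-\infty,S]$, and $V(S)\ge K$. Then ordering up to $S$ from every position outside $A$ costs at most $\gamma$. It costs less than $\gamma$ if $V(S)>K$.*

PROOF: The cost of a period, minus $\gamma$, equals
$$\big[K1_{\{y>x\}}-V(y)+w(x)\big]+\Big[\sum_d\phi_d\,w(y-d)-w(x)\Big].$$
The expectations of the second bracket telescope to a bounded quantity. In (a), the first bracket is nonnegative.

In (b), the position falls to $S$ or below in finite expected time and at finite expected cost. From then on, the first bracket is nonpositive in periods without an order and equals $K-V(S)$ in periods with one. Orders occur at a positive rate because $A$ is bounded below and $\phi_0<1$. ■

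For $\gamma\le K+G(y_0)$, define $v$ by

$$
v(y)=\gamma-G(y)+\sum_d\phi_d\,v^+(y-d).\tag{3}
$$

By Assumption 1, $G(y)>\gamma$ for all sufficiently small $y$. There we set $v=\gamma-G$, and we then proceed upward. Each step has a unique solution because $z\mapsto z-\phi_0z^+$ is a bijection. Recursion (3) is a rewriting of the optimality equation for the model with returns used in [4, 17].

LEMMA 2: *Let $\gamma\le K+G(y_0)$. Then $C^*<\gamma$ if and only if $v(S)>K$ for some $S$. The least such $S$ satisfies $G(S)<\gamma$.*

PROOF: If $v\le K$ everywhere, Lemma 1(a) with $w=v^+$ applies to every policy. Otherwise, take the least $S$ with $v(S)>K$. Apply Lemma 1(b) with $A=\{v>0\}\cup[S,\infty)$ and $w=v^+1_{(-\infty,S]}$ to obtain $C^*<\gamma$. Finally, (3) gives $\gamma-G(S)\ge(1-\phi_0)(v(S)-K)>0$. ■

Thus the optimality problem asks whether (3), run at $\gamma=C_{\min}$, ever exceeds $K$. We will make (3) carry out an arbitrary exponential-time computation.

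### 3.2. Shaping the Loss Function

In (1), the demand distribution determines the loss function as well as the transitions. The next lemma separates these roles. Small demand values supply the transitions we want, and large ones give $G$ prescribed values on intervals that we call *windows*.

LEMMA 3: *Let $J_0=\{0\},J_1,\dots,J_R=\{N\}$ be windows in increasing order, with $R\ge1$, and let $g_0,\dots,g_R\in[-2,2]$ be rational. Let $\psi$ be a nonnegative rational mass function on $[1,N]$ with total mass $\sigma\le1/(8N^3)$. Suppose that for $k=1,\dots,R$ an integer $z_k$ lies strictly between $J_{k-1}$ and $J_k$, and that $z_k+d$ lies in no window when $\psi_d>0$.*

*Then there are a demand distribution with $\phi_d=\psi_d$ for $0\le d\le N$, and rationals $\theta>0$ and $\gamma$, such that (1) with $L=1$, $h=\pi=\theta$, and $p=b=0$ satisfies*

$$
\gamma-G(10N+x)=g_k\ \text{ for }x\in J_k,\qquad \gamma-G(10N+x)\le-3\ \text{ for all other integers }x.\tag{4}
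$$

*They can be computed in polynomial time from the endpoints of the windows, the $g_k$, the $z_k$, and the list of nonzero $\psi_d$.*

PROOF: Put
$$\lambda=\frac1{8R},\qquad \varepsilon=\frac{\lambda}{10N},\qquad \alpha=\frac12-\sigma,\qquad \zeta=\frac38(1-4\sigma).$$
We take $h=\pi=1$ and obtain (4) with its right-hand sides multiplied by $\varepsilon$. Then $\theta=1/\varepsilon$ gives the lemma.

*The target function.* Let
$$\kappa(x)=\lambda\sum_{k=1}^R\big(4\psi_{x-z_k}-1_{\{x=z_k\}}\big),$$
which vanishes on the windows. Write $\Delta^2\Gamma(x)=\Gamma(x+1)-2\Gamma(x)+\Gamma(x-1)$. Define $\Gamma$ on $[0,N]$ by $\Gamma=-\varepsilon g_k$ on $J_k$ and $\Delta^2\Gamma=\kappa$ in the gaps between windows.

In a gap $u<x<u'$, the value $\Gamma(x)$ is the linear interpolant of $\Gamma(u)$ and $\Gamma(u')$ minus
$$\sum_{u<x'<u'}\frac{(\min\{x,x'\}-u)(u'-\max\{x,x'\})}{u'-u}\,\kappa(x').$$
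The fractions lie between $1/N$ and $N$, the gap contains one $z_k$, and $R\le N$. Hence, in every gap,

$$
\Gamma(x)\ge-2\varepsilon+\frac\lambda N-4\lambda R\sigma N\ge3\varepsilon.\tag{5}
$$

*The demand distribution.* Define $\mu_0,\dots,\mu_N$ by
$$4\alpha\mu_0=\Gamma(1)-\Gamma(0)+\zeta,\qquad 4\alpha\mu_x=\Delta^2\Gamma(x)-\kappa(x)\ \ (0<x<N),\qquad\sum_{x=0}^N\mu_x=\frac38.$$
Then $\mu_x=0$ unless $x$ is an endpoint of a window. By (5), $\Gamma$ is at least as large at the neighbors of an endpoint as at the endpoint itself, so $\mu_x\ge0$ for $x<N$. Summation gives
$$4\alpha\sum_{x<N}\mu_x=\Gamma(N)-\Gamma(N-1)+\zeta-\sum_{0<x<N}\kappa(x)\le\zeta+\frac18<4\alpha\cdot\frac38,$$
so $\mu_N>0$ as well.

Let $\phi$ consist of $\psi$, mass $\alpha$ at $4N$, mass $\mu_x$ at each $6N+x$, and mass $\lambda$ at each $10N+z_k$. The total mass is $1/2+3/8+1/8=1$. Only polynomially many values of $\Gamma$ are needed, and each is an explicit sum with polynomially many nonzero terms.

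*The loss function.* By (1),
$$G(y+1)-G(y)=2\Phi^2(y)-\Phi(y).$$
For $y<6N$ this is nonpositive, because $\Phi^2(y)\le[\Phi(y)]^2$ and $\Phi(y)\le1/2$.

For $6N\le y<10N$, two demands can sum to at most $y$ only if both are at most $4N$, or one is at most $N$ and the other lies in $[6N,y]$. Hence $\Phi^2(y)\le\frac14+2\sigma(\Phi(y)-\frac12)$, and
$$G(y+1)-G(y)\le-(1-4\sigma)\big(\Phi(y)-\tfrac12\big)\le0.$$
At $y=10N-1$ the first inequality is an equality, and the increment is $-\zeta$.

For $0\le x\le N$,
$$\Delta^2G(10N+x)=2\phi^2_{10N+x}-\phi_{10N+x}=4\alpha\mu_x+\kappa(x).$$
Thus $G(10N+x)$ and $\Gamma(x)$ have the same increment at $x=0$ and the same second differences for $0<x<N$. Their difference on $[0,N]$ is a constant, which we take as $\gamma$. Together with (5), this proves the scaled form of (4) on $[0,N]$.

For $x<0$ we have $G(10N+x)-\gamma\ge\zeta-2\varepsilon\ge3\varepsilon$. For $y\ge11N$ we have $\Phi(y)=1$ and $\Phi^2(y)\ge\frac14+2\cdot\frac12\cdot\frac38=\frac58$, so every increment is at least $1/4$. Hence $G(10N+x)-\gamma\ge\frac14-2\varepsilon\ge3\varepsilon$ for $x>N$. ■

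### 3.3. The Construction

We reduce from the following *table problem*. Its input is an alphabet $\Sigma$, a rule $f:\Sigma^3\to\Sigma$, letters $a_0,a_1,a_*$, and an integer $q\ge1$ in unary. Put $T=2^q$ and define
$$a(0,0)=a_1,\qquad a(0,i)=a_0\ \ (i\ne0),\qquad a(t+1,i)=f\big(a(t,i-1),a(t,i),a(t,i+1)\big).$$
The answer is $\chi=1$ if $a(T,0)=a_*$, and $\chi=0$ otherwise.

This problem is EXPTIME-hard by the standard table method [11]. Take a one-tape exponential-time machine and build its input word into the finite control. On acceptance, let it return to its starting cell, write a fixed symbol, and stay there. A letter records the symbol in a cell and, if the head is there, the state. By adding unused letters, we may assume that $a_0$ and $a_1$ are values of $f$.

We will use the positive part in (3) as an AND gate, since $(I-2)^+$ tells whether all three of its inputs are present when $I$ counts those present. Signals shrink geometrically from one row of the table to the next, so the threshold must shrink at exactly the same rate. Two "clocks" will supply this threshold. The gates and clocks also need a constant input at exponentially many equally spaced positions, which a sequence of doubling windows will supply.

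**Channels.** There are two *clock* channels, and one *gate* channel $(\tau,e)$ for each triple $\tau=(\tau_1,\tau_2,\tau_3)\in\Sigma^3$ and parity $e\in\{0,1\}$. The gate $(\tau,e)$ *displays* the letter $f(\tau)$. Fix gates $c_0$ and $c_1$ of parity 0 that display $a_0$ and $a_1$.

Number the channels $c=1,\dots,\bar c$, and put $\rho_c=2^c$ and $Q=2^{\bar c+2}$. Then

$$
\text{the differences }\rho_c-\rho_{c'}\ \ (c\ne c')\text{ are nonzero and distinct modulo }Q.\tag{6}
$$

**Windows.** Put
$$W=4T,\quad r=2q+3,\quad n=2^rQ,\quad X_k=8n(2^k-1),\quad N=X_{r+2}.$$
The windows are $J_0=\{0\}$, $J_k=[X_k,X_k+n-1]$ for $1\le k\le r+1$, and $J_{r+2}=\{N\}$. For a small $\eta$ chosen below, set
$$g_0=1,\qquad g_k=-\eta^k\ \ (1\le k\le r+1),\qquad g_{r+2}=2,\qquad K=2,\qquad\beta=\eta^{r+1}.$$
The computation takes place in $J_{r+1}$. Since $2^r=2TW$, this window contains the *channel positions*
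$$\langle t,j,c\rangle=X_{r+1}+Q(tW+j)+\rho_c,\qquad0\le t<2T,\quad0\le j<W.$$
We call $t$ the row and $j$ the column.

**Small demands.** Table 1 defines $\psi$. If a value is listed more than once, its probabilities are added.

TABLE 1. The small demand values

| Type | Listed for | Value | Probability of each value |
|---|---|---|---|
| A | $1\le k\le r$ | $X_k-X_{k-1}$ and $X_k-X_{k-1}+2^{k-1}Q$ | $2\eta$ |
| B | each clock $c$ | $X_{r+1}-X_r+\rho_c$ | $\eta(2-\eta)$ |
| B | each gate $c$ | $X_{r+1}-X_r+\rho_c$ | $\eta(1-2\eta)$ |
| C | each clock $c$, with $c'$ the other clock | $QW+\rho_c-\rho_{c'}$ | $\eta$ |
| C | each gate $c$, with $c'$ the first clock | $QW+\rho_c-\rho_{c'}$ | $2\eta$ |
| D | each gate $c=(\tau,e)$, each $l\in\{0,1,2\}$, and each gate $c'$ of parity $1-e$ that displays $\tau_{3-l}$ | $Q(W+l)+\rho_c-\rho_{c'}$ | $\eta$ |
| E | the gate $c_0$ | $X_{r+1}-X_q+\rho_{c_0}$ and $X_{r+1}-X_q+Q(T+1)+\rho_{c_0}$ | $3\eta^{r+2-q}$ |
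| E | the gate $c_1$ | $X_{r+1}+QT+\rho_{c_1}$ | $3\eta^{r+2}$ |
| F | each gate $c$ that displays $a_*$ | $N-\langle T,2T,c\rangle$ | $\eta$ |

Let $\nu$ be the number of listed values, and take $\eta=1/(24\nu N^3)$. Then $\sigma\le3\nu\eta=1/(8N^3)$.

Values of types C and D lie in $[1,n-1]$, and we call them *short*. Every other value is within less than $n$ of a difference $X_k-X_{k'}$ with $k>k'$. These differences are distinct multiples of $8n$. Consequently, if $x$ and $x-d$ both lie in windows, then:

- for short $d$, they lie in the same window;
- for any other listed $d$, we have $x\in J_k$ and $x-d\in J_{k'}$, where $(k,k')$ is the pair belonging to $d$.

Take $z_k=X_k-4n$. Modulo $8n$, each $z_k+d$ lies in $(3n,5n)$ and each window lies in $[0,n)$. Lemma 3 therefore applies and produces an inventory instance in polynomial time.

By (4), $y_0=11N$ and $K+G(y_0)=\gamma$, and Assumption 1 holds. Since $\phi_0=0$, the policy $(y_0-1,y_0)$ orders in every period and costs exactly $\gamma$.

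### 3.4. Solving the Recursion

In this subsection positions are measured from $10N$, and $g(x)=\gamma-G(10N+x)$.

For each $(t,j)$ with $2t\le j\le2T$, we call exactly one gate *active*. In row 0 it is $c_1$ if $j=T$, and $c_0$ otherwise. In row $t\ge1$ it is the gate with parity $t\bmod2$ and triple
$$\big(a(t-1,i-1),\,a(t-1,i),\,a(t-1,i+1)\big),\qquad i=j-t-T.$$
In both cases it displays $a(t,j-t-T)$. No gate is active at any other $(t,j)$.

LEMMA 4: *The solution of (3) satisfies*
$$
v^+(x)=\begin{cases}
\eta^k,&x=X_k+Qi,\ \ 0\le k\le r,\ \ 0\le i<2^k,\\
\beta(1-\eta^{t+1}),&x=\langle t,j,c\rangle,\ \ c\text{ a clock},\\
\beta\eta^{t+1},&x=\langle t,j,c\rangle,\ \ c\text{ the gate active at }(t,j),\\
2+\chi\beta\eta^{T+2},&x=N,\\
0,&\text{otherwise.}
\end{cases}
$$
*Moreover, $v(x)\le-\beta/2$ at every $x\in J_{r+1}$ that is not a channel position.*

PROOF: Let $u$ be the displayed function, and let $\tilde v(x)=g(x)+\sum_d\phi_d\,u(x-d)$. Since (3) determines $v$ from left to right, it suffices to show that $\tilde v^+=u$.

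Off the windows, $\tilde v\le-3+\max u<0$. On the windows, demands greater than $N$ lead to negative positions, so only Table 1 matters. Clearly $\tilde v(0)=1$.

*The windows $J_1,\dots,J_r$.* In $J_k$, type A contributes $2\eta^k$ at the positions $X_k+Qi$ with $0\le i<2^k$, and nothing elsewhere. By (6), no short value is a multiple of $Q$. Short values therefore contribute nothing at multiples of $Q$, and at most $\sigma\eta^k$ elsewhere. Hence $\tilde v=\eta^k$ at the stated positions, and $\tilde v<0$ on the rest of $J_k$.

*The window $J_{r+1}$.* Types B and E contribute only at channel positions. At any other position, $\tilde v\le-\beta+\sigma\beta\le-\beta/2$.

At $\langle t,j,c\rangle$, only values listed for the channel $c$ contribute. For types B and E, this is because $u$ is supported on multiples of $Q$ in the earlier windows. For short values, it follows from (6).

If $c$ is a clock, types B and C give
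$$\tilde v=-\beta+\beta(2-\eta)+\eta\beta(1-\eta^t)=\beta(1-\eta^{t+1}).$$
This includes $t=0$, where the type C demand leaves the window and $1-\eta^0=0$.

If $c$ is a gate, then
$$\tilde v=-\beta+\beta(1-2\eta)+2\eta\beta(1-\eta^t)+I\beta\eta^{t+1}=(I-2)\beta\eta^{t+1},$$
where $I\beta\eta^{t+1}$ is the contribution of types D and E. We claim that $I=3$ if $c$ is active at $(t,j)$, and that $I\le2$ otherwise.

In row 0, type D contributes nothing. Type E gives $I=3$ at the active gates and $I=0$ at the others, and it does not reach later rows.

In row $t\ge1$, each $l\in\{0,1,2\}$ adds either 0 or 1 to $I$. If $j<2$, the demands with $l=2$ lead out of the window or to one of the columns $W-2$ and $W-1$. These columns exceed $2T$ and have no active gate, so $I\le2$.

If $j\ge2$, then $I=3$ exactly when the gates active at $(t-1,j-2)$, $(t-1,j-1)$, and $(t-1,j)$ exist, have parity opposite to that of $c$, and display the three letters of $c$ in order. This is equivalent to $2t\le j\le2T$ with $c$ active at $(t,j)$. The claim follows.

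*The position $N$.* Only type F contributes. It adds $\eta\cdot\beta\eta^{T+1}$ if the gate active at $(T,2T)$ displays $a_*$, and nothing otherwise. That gate displays $a(T,0)$. ■

By Lemmas 2 and 4, $C^*<\gamma$ if and only if $\chi=1$. We next show that no policy with few intervals can obtain this saving.

LEMMA 5: *If a stationary policy costs less than $\gamma$, then its no-order set $A$ is not a union of $T/2$ or fewer intervals.*

PROOF: The hypothesis implies $\chi=1$. Define $V$ and $w$ from left to right by
$$V(x)=g(x)+\sum_d\phi_d\,w(x-d),\qquad w=V1_{A\cap[0,N]}.$$
By induction, $V\le v$ and $\delta:=v^+-w\ge0$. Also,

$$
v(x)-V(x)=\sum_d\phi_d\,\delta(x-d).\tag{7}
$$

We have $V\le w$ on $A$, since $V\le v<0$ outside $[0,N]$. By Lemma 1(a), $V$ must exceed $K=2$ somewhere. By Lemma 4, this can happen only at $N$. Hence $v(N)-V(N)<\beta\eta^{T+2}$.

Let $x_t$ be the position of the gate active at $(t,2T)$, for $0\le t\le T$. The demands $N-x_T$ and $x_t-x_{t-1}$ have probability at least $\eta$. By (7), $\delta(x_T)<\beta\eta^{T+1}$.

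Suppose that $\delta(x_t)<\beta\eta^{t+1}=v(x_t)$. Then $w(x_t)>0$, so $x_t\in A$ and $\delta(x_t)=v(x_t)-V(x_t)$. By (7),

$$
\delta(x_t-d)<\beta\eta^t\qquad\text{whenever }\phi_d\ge\eta.\tag{8}
$$

For $t\ge1$ this gives $\delta(x_{t-1})<\beta\eta^t$. By downward induction, $x_t\in A$ and (8) hold for every $t$.

Let $d^*$ be a type C value joining the two clocks, and let $t\ge2$. The position $x_t-d^*$ lies strictly between $x_{t-2}$ and $x_t$. By (6), it is not a channel position. If it belonged to $A$, Lemma 4 would give
$$\delta(x_t-d^*)=-V(x_t-d^*)\ge\beta/2,$$
contrary to (8). Therefore $x_0,x_2,\dots,x_T$ lie in $T/2+1$ different maximal intervals of $A$. ■

### 3.5. The Lower Bounds

THEOREM 6:

*(a) The optimality problem is EXPTIME-complete. It remains so for instances with $L=1$, $h=\pi=1$, and $p=b=0$ in which $(y_0-1,y_0)$ is a best $(s,S)$ policy and $P(C_{\min})$ has exactly two elements.*

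*(b) For every $q\ge1$ there is such an instance, with $O(q)$ demand values, in which $C^*<C_{\min}$ but $C_k=C_{\min}$ for all $1\le k\le2^{q-1}$.*

PROOF: We first show membership in EXPTIME. The loss function (1) grows linearly for large $y$. For $y<0$, it either grows linearly in $|y|$ or is a constant exceeding $K+G(y_0)$. Hence $\{y:G(y)\le K+G(y_0)\}$ lies in a computable interval of at most exponential length.

By [4, Lemma 2], a best $(s,S)$ policy can be found by enumerating $s+1$ and $S$ in this interval. We then run (3) over the interval with $\gamma=C_{\min}$ and apply our Lemma 2. Each step of the recursions for $m$ and $v$ multiplies a common denominator by a fixed integer of polynomial length. All numbers therefore have at most exponentially many bits, and exact arithmetic takes exponential time.

For hardness, take the instance of Section 3.3. By Lemma 5, no $(s,S)$ policy costs less than $\gamma$. Thus $C_{\min}=\gamma$, attained by $(y_0-1,y_0)$. By (4), $G\le\gamma$ only at $10N$ and $11N$, so $P(C_{\min})$ has two elements. By Lemmas 2 and 4, $C^*=C_{\min}$ if and only if $\chi=0$. Dividing all costs by $\theta$ gives $h=\pi=1$. Since EXPTIME is closed under complement, (a) follows.

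For (b), use a one-letter alphabet, so that $\chi=1$. Table 1 then has $O(q)$ values, and Lemma 3 adds $O(q)$ more. Lemma 5 gives $C_k=\gamma$ for $k\le T/2$. ■

COROLLARY 7: *No necessary and sufficient condition for the optimality of an $(s,S)$ policy can be checked in time polynomial in the binary input length, even on the instances of Theorem 6(a). None can be checked in polynomial space unless PSPACE = EXPTIME.*

PROOF: This follows from Theorem 6(a) and the time hierarchy theorem, which gives P ≠ EXPTIME [11]. ■

The second statement limits tests that resemble (2), even though (2) may contain exponentially many inequalities. The numbers $m(j)$ are entries of the inverse of a triangular matrix of exponential order. Determinants, sums, products, and comparisons of integers can be computed in space polylogarithmic in the length of their input [5]. On these instances, the cost of an $(s,S)$ policy, the value $C_{\min}$, and condition (2) can therefore all be evaluated in polynomial space. So can any fixed statement obtained by comparing such quantities and quantifying over positions of polynomial bit length. No such statement characterizes optimality unless PSPACE = EXPTIME. A similar contrast between evaluation and optimization is noted in [3].

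## 4. POLICIES WITH SEVERAL INTERVALS: AN EXTENSION

Theorem 6(b) shows that $v$ can change sign exponentially often. With monotone costs, however, few of its negative stretches can be deep. This yields a guarantee that does not depend on the demand distribution.

THEOREM 8: *Suppose that $G=H+B$, where $H$ is nonnegative and nondecreasing and $B$ is nonnegative and nonincreasing. Then, for every $k\ge1$,*
$$C_k\le\Big(1+\frac1k\Big)C^*.$$
*In particular, this holds for (1), with a constant or random lead time.*

PROOF: The policy $(y_0-1,y_0)$ costs at most $K+G(y_0)$, so we may assume that $C^*<K+G(y_0)$. Choose $\gamma$ with $C^*<\gamma\le K+G(y_0)$. By Lemma 2, there is an $S$ with $v(S)>K$ and $G(S)<\gamma$.

For a function $F$, let
$$\mathcal D(F)=\sum_{y<S}\big(F(y)-F(y+1)\big)^+$$
be its total descent up to $S$. Both $v^+$ and $\min\{v,0\}$ are nondecreasing functions of $v$, and their sum is $v$. Hence
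$$\mathcal D(v)=\mathcal D(v^+)+\mathcal D(\min\{v,0\}).$$
Shifting a function to the right cannot increase $\mathcal D$, so (3) gives
$$\mathcal D(v)\le\mathcal D(-G)+\mathcal D(v^+).$$
The quantity $\mathcal D(v^+)$ is finite because $v^+$ vanishes far to the left. Cancelling it, we obtain

$$
\mathcal D(\min\{v,0\})\le\mathcal D(-G)\le H(S)\le G(S)<\gamma.\tag{9}
$$

Let $y_1$ be the least position with $v(y_1)>0$. Consider the maximal intervals within $[y_1,S]$ on which $v\le0$, and call the maximum of $-v$ on such an interval its *depth*. Each is preceded by a position where $v>0$, so the depths sum to at most $\gamma$ by (9).

Form $A$ by deleting the $k-1$ deepest of these intervals from $[y_1,\infty)$, or all of them if there are fewer. Then $A$ consists of at most $k$ intervals, and every remaining depth is at most $\gamma/k$. Thus $v^+=0$ off $A$, and
$$v^+\le v+\gamma/k\qquad\text{on }A\cap(-\infty,S].$$
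Lemma 1(b), with dummy cost $\gamma+\gamma/k$ and $w=v^+1_{(-\infty,S]}$, gives $C_k\le\gamma+\gamma/k$. Now let $\gamma$ decrease to $C^*$. ■

## 5. A MATCHING EXAMPLE

The order $1/k$ is attained with linear holding cost and a charge per period out of stock.

THEOREM 9: *For every $k\ge1$ there is an instance of (1) with $L=0$ and $p=\pi=0$ in which*
$$C_k\ge\Big(1+\frac1{352k}\Big)C^*.$$

PROOF: Let $n=2k$, $Y=2n+1$, $h=1$, $b=32n$, and
$$K=\frac14\Big(1+\frac1{4n}\Big)^n,$$
so that $1/4<K<1/3$. Give each of the demands $1,\dots,2n$ probability $1/(4n)$. Place the remaining mass on $Y,Y+2,\dots,Y+2n$ so that
$$\Phi(Y+2i)=F_i:=\Big(1+\frac1{16n}\Big)^{i-n}\ge\frac{15}{16}.$$

Here $G(y+1)-G(y)=\Phi(y)-b\phi_{y+1}$. For $0\le i<n$, the loss therefore rises by $F_i$ from $Y+2i$ to $Y+2i+1$ and falls by $F_i$ at the next step. Beyond $Y+2n$ it has slope 1, and below $Y$ it is at least $16n$. Also, $G(Y)\le(2n+1)/4+2n$. Thus $Y$ is a minimizer, and Assumption 1 holds.

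Put $\gamma=G(Y)+1/4\le5k+1/2$, and measure positions from $Y$. Then $\gamma-G$ equals $1/4$ at the even points of $[0,2n]$ and is at most $-11/16$ everywhere else. Induction in (3) gives
$$v(2i)=\frac14\Big(1+\frac1{4n}\Big)^i\quad(0\le i\le n),\qquad v(x)\le-\frac{11}{16}+\frac13<-\frac14\quad\text{for all other }x.$$
Since $v(2n)=K$, Lemma 1(b) with $w=v^+$ and $S=2n$ shows that $C^*\le\gamma$.

Now let $A$ be a union of at most $k$ intervals. Call a point of $[0,2n]$ *wrong* if it is even and outside $A$, or odd and inside $A$. Let $\omega(x)$ be the number of wrong points below $x$. A pair $\{2j,2j+1\}$ with $0\le j<n$ has no wrong point only if an interval of $A$ ends at $2j$. Hence $\omega(2i)\ge i-k$.

We apply Lemma 1(a) with dummy cost $\gamma+1/64$ and
$$w=\big(v+\tfrac1{32}\big)1_{A\cap[0,2n]}.$$
Outside $[0,2n]$,
$$V\le-\tfrac{11}{16}+\tfrac1{64}+\tfrac13+\tfrac1{32}<0=w.$$
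On $[0,2n]$ we have $w\le v^++1/32$, with a margin of at least $1/4$ at wrong points. From any $x\in[0,2n]$, the next position stays in $[0,2n]$ with probability at most $1/2$. Therefore
$$V(x)\le v(x)+\frac1{32}-\frac{\omega(x)}{16n},\qquad0\le x\le2n.$$
This gives $V\le w$ on $A\cap[0,2n]$, and $V<0$ at odd points.

At even points, $v(2i+2)-v(2i)\ge1/(16n)$ implies $v(2i)\le K-(n-i)/(16n)$. Consequently,
$$V(2i)\le K-\frac{n-i}{16n}+\frac1{32}-\frac{i-k}{16n}=K.$$
Every policy with no-order set $A$ thus costs at least $\gamma+1/64$. Since $C^*\le\gamma\le11k/2$, the result follows. ■

## 6. CONCLUDING REMARKS

With one candidate for the reorder point, the theorem of Chen and Feng guarantees that an $(s,S)$ policy is optimal. With two, deciding the same question from binary data is EXPTIME-complete, and improving on the best $(s,S)$ policy can require exponentially many no-order intervals. For nonnegative monotone holding and shortage costs, the worst-case number of intervals needed for relative error $\varepsilon$ is of order $1/\varepsilon$.

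The hardness result has two limits. It uses large demand values, and Lemma 2 gives a practical exact test when the relevant range of positions is small. Also, the saving in the hard instances is doubly exponentially small in $q$, so we make no claim that approximating $C^*$ is hard.

Two questions remain open here. One is the sharp constant in the $1/k$ bound. The other is the complexity of the optimality problem when $\pi=0$, so that the stockout charge $b$ is the only nonlinear cost.
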